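\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bw}{\boldsymbol{\omega}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Distribution-Free Minimax Rates for Order-$q$ Additive Functions\\ and Hard-Ridge Random Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

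\begin{document}
\maketitle

\begin{abstract}
We determine, up to powers of $\log(dm)$, the minimax risk of learning an order-$q$ additive function with at most $K$ terms from $m$ samples with Gaussian noise, when nothing is assumed about the input distribution on $[0,1]^d$. The order $q\ge2$ and the smoothness $r>0$ are fixed, and the H\"older norm is imposed on the function itself rather than on its terms. If all $\binom dq$ terms may be present, the critical sample size is $d^{\,q-1+q/(2r)}$ for $r\ge q/2$ and $d^{\,q-2+q/r}$ for $r<q/2$. In this case a greedy solver for the sparse ridge regression problem of HARFE, with $q$-sparse random sine features, attains the rate up to logarithms in polynomial time. It needs no restricted isometry or compressibility assumption. For $r>q/2$ its critical sample size is polynomially smaller than that of kernel or random feature ridge regression, which need order $d^q$ samples.
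\end{abstract}

\section{Introduction}

High-dimensional functions that occur in applications are often sums of terms that each involve only a few variables. For a fixed dimension $d$ and a regular input density, Stone \cite{stone} showed that an $r$-smooth function with interactions of order $q$ can be estimated from $m$ samples at the rate $m^{-2r/(2r+q)}$, as if it had only $q$ variables. The dimension enters through the constant. When $d$ is large, this constant decides whether learning is possible at all.

Random feature models \cite{rr} give a practical way to use such structure. In \cite{srfe}, each hidden weight has only $q$ nonzero entries and the output layer is trained by basis pursuit. In \cite{shrimp} the output layer is pruned by magnitude. The hard-ridge random feature expansion (HARFE) of Saha, Schaeffer and Tran \cite{harfe} trains it by ridge regression under a sparsity constraint. HARFE is posed for order-$q$ additive functions and an unknown input distribution, and it performs well on real data. Its guarantees, however, are stated for Gaussian inputs. They rely on the restricted isometry property, and they contain the best $s$-term approximation error of a coefficient vector. This leaves two questions. How many samples does the problem require when the input distribution is arbitrary? Does the hard-ridge model achieve that number?

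Rates for high-dimensional additive and interaction models are known under further assumptions \cite{ky,rwy,tz,bfm,fgl}. These works bound the norms of the individual terms. Their fast rates use independence, density bounds, or compatibility conditions on the inputs, while the slow rates that hold without such conditions involve the sum of the norms of the terms. That sum can be large even if the function and its derivatives are bounded by one, since the terms may cancel. For $q=1$ and independent inputs, it was observed in \cite{rwy} that a bound on the whole function can improve the rate.

Bounds on the whole function are better understood on the Boolean cube. A bounded polynomial of degree $q$ has Fourier $\ell^1$ norm $O(d^{(q-1)/2})$, which was used in \cite{irrry} to learn it from $O(d^{q-1}\log d)$ uniform samples. Eskenazis and Ivanisvili \cite{ei} reduced this to $O(\log d)$ with the Bohnenblust--Hille inequality, and \cite{dgmmm} extends their result to fixed finite alphabets. These logarithmic bounds concern the uniform distribution. We take from this line of work the idea of applying the classical inequalities for bounded multilinear forms to learning. For continuous variables the relevant resolution grows with $d$, so estimates whose constants depend on an alphabet size do not give the correct exponent.

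In this work, we answer the first question for H\"older-smooth functions with any number of terms, and the second when the number of terms is unrestricted. Both answers are sharp up to logarithmic factors. They are governed by the exponents
\begin{equation}\label{eq:chi}
\beta=\frac{q}{2r},\qquad
\chi=\begin{cases} q-1+\beta, & r\ge q/2,\\ q-2+2\beta, & r<q/2.\end{cases}
\end{equation}
For example, pairwise interaction models with two bounded derivatives have critical sample size $d^{3/2}$, although they have about $d^2/2$ unknown terms. Lipschitz models of order three have critical sample size $d^4$, although they have fewer than $d^3$ terms.

\subsection{Contributions}
The following results hold for fixed $q\ge 2$ and $r>0$, Gaussian noise, and targets with $\|f\|_{C^r}\le1$.
\begin{itemize}
\item We find the minimax risk over all input distributions as a function of $m$, $d$ and the number of terms $K$, up to powers of $\log(dm)$ (Theorems \ref{thm:upper} and \ref{thm:lower}). For unrestricted $K$ and any $\delta>0$, the risk tends to zero as $d\to\infty$ if $m\ge d^{\chi+\delta}$, and it stays bounded away from zero if $m\le d^{\chi-\delta}$.
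\item For unrestricted $K$, we prove that the features and the objective of HARFE attain this rate up to logarithms, in polynomial time, when the objective is reduced greedily (Theorem \ref{thm:harfe}). Ridge regression without feature selection needs order $d^q$ samples (Proposition \ref{prop:ridge}). For $r>q/2$, selection therefore saves a factor $d^{1-\beta-o(1)}$ on a class with no sparsity assumption.
\item The main tool for the sine features is a pair of Littlewood-type inequalities for tensors whose entries are functions, with constants that do not depend on the bandwidth (Proposition \ref{prop:L2}).
\item For $r>q/2$, the lower bound $d^{\chi-\delta}$ holds even if the input distribution is known and all of its $2q$-variate marginal densities lie in $[1-\delta,1+\delta]$. Bounds on these marginal densities therefore cannot replace independence.
\end{itemize}

\section{Problem Statement and Algorithm}

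We write $[N]=\{1,\dots,N\}$ and $\T=\R/2\pi\Z$, and integrals over $\T$ use the uniform probability measure. The integer $q\ge2$ and the real number $r>0$ are fixed. Constants $C,c>0$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $q$ and $r$. We assume $d\ge q$ and $m\ge2$, and put $\ell=\log(dm)$.

Let $\underline r=\lceil r\rceil-1$. The norm $\|f\|_{C^r}$ is the least $B$ such that all partial derivatives of $f$ of order $0,\dots,\underline r$ are continuous and bounded by $B$, and those of order $\underline r$ change by at most $B|h|^{r-\underline r}$ when one coordinate changes by $h$.

\begin{definition}[\textbf{Smooth Order-$q$ Additive Functions}]
For an integer $1\le K\le d^q$, let $\cF(d,K)$ be the set of functions $f:[0,1]^d\to\R$ with $\|f\|_{C^r}\le1$ that can be written as
\[
f(\x)=\sum_{j=1}^K g_j(\x|_{\mathcal S_j}),\qquad \mathcal S_j\subseteq[d],\quad |\mathcal S_j|=q,
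\]
with continuous $g_j$. The choice $K=d^q$ places no restriction on the number of terms.
\end{definition}

The additive structure is that of \cite{srfe,harfe}. The class contains every average of $K$ terms of $C^r$ norm at most one. It is in general much larger than the set of such averages, and our lower bounds concern the larger class.

We observe $y_k=f(\x_k)+e_k$ for $k\in[m]$. The inputs $\x_k$ are i.i.d.\ from a probability measure $\mu$ on $[0,1]^d$, and the $e_k$ are independent standard Gaussian variables, independent of the inputs. The risk of an estimator and the distribution-free minimax risk are
\[
R(f^\sharp)=\|f-f^\sharp\|_{L^2(\mu)}^2,\qquad
\cM(m,d,K)=\inf_{f^\sharp}\ \sup_{\mu}\ \sup_{f\in\cF(d,K)}\E R(f^\sharp).
\]

To describe the rate, call a pair of real numbers $p,n\ge1$ \emph{admissible} if $pn^q=K$ and $pn\le d$. Such a pair stands for $p$ disjoint clusters of about $n$ variables, with all interactions present inside each cluster. For $0<\epsilon\le1$ define
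\begin{equation}\label{eq:D}
D_{p,n}(\epsilon)=\begin{cases}
\min\{p^{2\beta}n^{\chi}\epsilon^{-1},\ p^{1+\beta}n^q\epsilon^{-\beta}\}, & \beta\le1,\\
p^{2\beta}n^{\chi}\epsilon^{-\beta}, & \beta>1,
\end{cases}
\end{equation}
and let $D(\epsilon)$ be the maximum of $D_{p,n}(\epsilon)$ over admissible pairs. The rate is
\[
\psi=\psi(m,d,K)=\max\{\epsilon\in(0,1]:\ m\epsilon\le D(\epsilon)\}.
\]
Since $D\ge1$, we have $\psi\ge1/m$. If $\psi<1$, then $D(\psi)=m\psi$. We will prove that
\begin{equation}\label{eq:main}
\ell^{-2}\,\psi\ \lesssim\ \cM(m,d,K)\ \lesssim\ \ell^{2q}\,\psi .
\end{equation}
For $K=d^q$ the only admissible pair is $(p,n)=(1,d)$, and
\[
\psi(m,d,d^q)=\begin{cases}
\min\Big\{1,\ \big(d^{\chi}/m\big)^{1/2},\ \big(d^q/m\big)^{\frac{2r}{2r+q}}\Big\}, & r\ge q/2,\\[4pt]
\min\Big\{1,\ \big(d^{\chi}/m\big)^{\frac{2r}{2r+q}}\Big\}, & r<q/2.
\end{cases}
\]

The HARFE model is $\sum_{j=1}^Nc_j\sin(\langle\bw_j,\x\rangle+b_j)$ with $q$-sparse random weights $\bw_j$. With $\A=[\sin(\langle\bw_j,\x_k\rangle+b_j)]\in\R^{m\times N}$, it is trained by minimizing
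\begin{equation}\label{eq:srr}
J(\bc)=\|\A\bc-\y\|_2^2+m\lambda\|\bc\|_2^2
\end{equation}
over sparse vectors $\bc$. In \cite{harfe} this is done by hard thresholding pursuit with a fixed support size. Algorithm \ref{alg} instead enlarges the support by one index per step. It is the orthogonal greedy algorithm \cite{bcdd} applied to the augmented matrix of \cite{harfe}. Its initialization uses the hyperbolic cross
\[
\Gamma(V)=\Big\{\bw\in\Z^d:\ \bw\text{ is $q$-sparse},\ \prod_i\max(1,|\omega_i|)\le2^qV\Big\}\times\{0,\pi/2\},
\]
which has $O(d^qV\log^{q-1}(2V))$ elements for $V\ge1$.

\begin{algorithm}[ht]
\caption{Greedy hard-ridge random feature expansion}\label{alg}
\begin{algorithmic}[1]
\Require Samples $\{\x_k,y_k\}_{k=1}^m$, accuracy $\epsilon\in(0,1)$, ridge parameter $0<\lambda\le1/m$, constant $C_0$.
\State Set $s=\lceil m\epsilon\rceil$, $\gamma=2^q(d^2/\epsilon)^\beta$ and $N=\lceil C_0\,d^q\gamma^qm^{(q+1)/2}\ell\rceil$.
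\State Draw $N$ independent pairs $(\bw_j,b_j)$. The support of $\bw_j$ is a uniform $q$-subset of $[d]$, its nonzero entries are i.i.d.\ $\mathcal N(0,\gamma^2)$, and $b_j$ is uniform on $[0,2\pi]$.
\State If $\beta\le1$ and $\epsilon<1/d$, let $S^0$ contain, for each element of $\Gamma(\epsilon^{-\beta})$, the index of the nearest drawn pair in the $\ell^1$ distance. Otherwise let $S^0=\emptyset$.
\For{$k=0,\dots,s$}
\State $\bc^k\gets\operatorname{argmin}\{J(\bc):\operatorname{supp}(\bc)\subseteq S^k\}$
\State $S^{k+1}\gets S^k$ together with an index $j\notin S^k$ that maximizes $|(\A^T(\y-\A\bc^k))_j|$
\EndFor
\State \Return $f^\sharp$, the expansion with coefficients $\bc^s$, clipped to $[-1,1]$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Discussion}

We first split $f$ into blocks that behave like bounded multilinear forms. Two different estimates for the blocks then give the upper bound in \eqref{eq:main} and the guarantee for Algorithm \ref{alg}. The lower bounds come last. The published results that we use are stated in Appendix \ref{app}.

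\subsection{Multiscale Expansion}

For a real tensor $c=(c_i)_{i\in[d]^t}$ let
\[
\|c\|_\vee=\max_{|v^a_j|\le1}\Big|\sum_ic_i\,v^1_{i_1}\cdots v^t_{i_t}\Big|.
\]
A \emph{slice} in direction $a$ is the tensor of order $t-1$ obtained by fixing $i_a$.

\begin{lemma}[Polarization]\label{lem:polar}
Let $g$ be a finite sum of continuous functions of at most $q$ variables on $[0,1]^d$, and let $t\le q$. For $a\in[t]$ and $j\in[d]$, let $\tau^a_j$ be a signed measure on $[0,1]$ with mass zero and total variation at most $2$. For distinct $i_1,\dots,i_t$, let $c_i$ be obtained from $g$ by integrating $x_{i_a}$ against $\tau^a_{i_a}$ for each $a$ and setting the other variables to $0$. Put $c_i=0$ if an index is repeated. Then $\|c\|_\vee\lesssim\|g\|_\infty$.
\end{lemma}

\begin{proof}
Write $\tau_j^a=\pi_j^{a,+}-\pi_j^{a,-}$ with probability measures $\pi^{a,\pm}_j$, and define
\[
G(u)=\int g\ d\bigotimes_{j=1}^d\Big(\delta_0+\sum_{a,\pm}u_{a,\pm}(\pi_j^{a,\pm}-\delta_0)\Big).
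\]
Every factor has mass one and every term of $g$ involves at most $q$ factors. So $G$ is a polynomial of degree at most $q$ in $2t$ variables. On the simplex $u\ge0$, $\sum u_{a,\pm}\le1$, the factors are probability measures, and hence $|G|\le\|g\|_\infty$ there. By equivalence of norms, the coefficients of $G$ are $O(\|g\|_\infty)$. After the substitution $u_{a,\pm}=\pm w_a$, the coefficient of $w_1\cdots w_t$ is $\sum_ic_i$. Applying this to the measures $v_j^a\tau_j^a$ proves the lemma.
\end{proof}

Given functions $F_i:\T^t\to\R$ for $i\in[d]^t$ and an array $z=(z^a_j)\in\T^{t\times d}$, we write $F[z]$ for the tensor with entries $F_i(z^1_{i_1},\dots,z^t_{i_t})$. A \emph{block index} is a tuple $\bL\in\{1,2,4,\dots\}^t$ with $1\le t\le q$, and its volume is $V=L_1\cdots L_t$. Put $\bar d=\min(d,K)$.

\begin{lemma}[Block expansion]\label{lem:blocks}
Every $f\in\cF(d,K)$ has a uniformly convergent expansion $f=f(\mathbf 0)+\sum_{\bL}f_{\bL}$ on $[0,1]^d$, in which each block $f_{\bL}(\x)=\sum_{i\in[d]^t}F_i(x_{i_1},\dots,x_{i_t})$ has the following properties.
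\begin{enumerate}
\item[(i)] $F_i$ is a real trigonometric polynomial of degree less than $2L_a$ in its $a$-th variable. It vanishes if $i$ has a repeated index, and at most $q!K$ of the $F_i$ are nonzero.
\item[(ii)] For every $z$, we have $\|F[z]\|_\vee\lesssim1$, and every slice of $F[z]$ in direction $a$ has $\vee$-norm $O(L_a^{-r})$.
\end{enumerate}
Moreover, let $1/m\le\epsilon\le1$ and $V_1=(\bar d^{\,2}/\epsilon)^\beta$. There are $O(\ell^q)$ blocks with $V\le V_1$, and the sum of all the other blocks has supremum norm $O(\ell^q\sqrt\epsilon)$.
\end{lemma}

\begin{proof}
Let $\mathcal E_0$ and $P_L$ be the extension and de la Vall\'ee Poussin operators of Theorem \ref{A:approx}. The extension $\mathcal Eg=g(0)+\mathcal E_0(g-g(0))$ preserves constants. Define
\[
\Delta_1g=P_1\mathcal Eg-g(0),\qquad \Delta_Lg=(P_L-P_{L/2})\mathcal Eg\quad(L=2,4,\dots).
\]
For each $\zeta\in\T$, the functional $g\mapsto\Delta_Lg(\zeta)$ is a signed measure with mass zero and variation $O(1)$. It satisfies $|\Delta_Lg(\zeta)|\lesssim L^{-r}\|g\|_{C^r}$.

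For distinct indices, let $t!\,F_i$ be obtained from $f$ by applying $\Delta_{L_a}$ in the variable $x_{i_a}$ for each $a$ and setting the other variables to $0$. This is zero unless $\{i_1,\dots,i_t\}$ lies in one of the sets $\mathcal S_j$, which gives (i). Applying $P_L\mathcal E$ in all $d$ variables of $f$ yields $f(\mathbf 0)$ plus the blocks with $\max_aL_a\le L$. These sums converge uniformly to $f$ on the cube, because the operators $P_L\mathcal E$ are uniformly bounded and converge strongly to the identity on $C[0,1]$.

The first bound in (ii) is Lemma \ref{lem:polar}. For a slice $i_a=j$, apply that lemma to the function obtained from $f$ by applying $\Delta_{L_a}$ in $x_j$ and evaluating at $z^a_j$. This function does not depend on $x_j$ and has supremum norm $O(L_a^{-r})$.

There are $O(\bar d)$ nonzero slices in each direction, and $\max_aL_a\ge V^{1/q}$. Hence $\|f_{\bL}\|_\infty\lesssim\bar d\,V^{-1/(2\beta)}$. The number of blocks of volume $V$ is $O(\log^{q-1}(2V))$, and $\log V_1\lesssim\ell$. Summing over dyadic $V$ gives absolute convergence and the last claim.
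\end{proof}

\subsection{Risk Bound for Any Number of Terms}

\begin{lemma}[Sparse tensors]\label{lem:sparse}
Let $c$ be a tensor on $[d]^t$, $t\le q$, with at most $q!K$ nonzero entries. Suppose that $\|c\|_\vee\le1$ and that all slices in one direction have $\vee$-norm at most $\sigma$. Then, for some admissible pair $(p,n)$ that depends only on $\sigma,d,K,q$,
\[
\|c\|_1^2\lesssim\min\{n^{q-1},\ pK\sigma^2\}.
\]
In addition, $\|c\|_1^2\lesssim pK\sigma^2$ for the admissible pair with $pn=\bar d$.
\end{lemma}

\begin{proof}
By adding indices that take a single value, we may assume $t=q$. The admissible values of $n$ form the interval $[n_-,n_+]$, where $n_-=(K/\bar d)^{1/(q-1)}$ and $n_+=K^{1/q}$. The Bohnenblust--Hille inequality (Theorem \ref{A:BH}) and H\"older's inequality give
\begin{equation}\label{eq:s1}
\|c\|_1\lesssim K^{(q-1)/(2q)}=n_+^{(q-1)/2}.
\end{equation}
In the same way, a slice with $K_j$ nonzero entries has $\ell^1$ norm $O(\sigma K_j^{(q-2)/(2q-2)})$.

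Fix $n$, and call a slice heavy if $K_j>n^{q-1}$. A heavy slice has $\ell^1$ norm $O(\sigma K_jn^{-q/2})$, so the heavy slices contribute $O(\sigma Kn^{-q/2})$. The $\ell^1$ norm of any other slice is at most $n^{(q-1)/2}$ times its $\ell^2$ norm. By Littlewood's inequality (Theorem \ref{A:BH}),
\begin{equation}\label{eq:s2}
\|c\|_1\lesssim n^{(q-1)/2}+\sigma Kn^{-q/2}.
\end{equation}
The slices that are not heavy also contribute $O(\bar d\sigma n^{(q-2)/2})$, since $O(\bar d)$ slices are nonzero. At $n=n_-$ this gives
\begin{equation}\label{eq:s3}
\|c\|_1\lesssim\sigma Kn_-^{-q/2},
\end{equation}
which is the last claim because $K^2n^{-q}=pK$. If the two terms in \eqref{eq:s2} are equal at some admissible $n$, choose that $n$. If the first is always smaller, use \eqref{eq:s1}. If the second is always smaller, use \eqref{eq:s3}.
\end{proof}

The next lemma is a standard least squares bound. We write $\|\cdot\|_m$ for the empirical $L^2$ norm.

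\begin{lemma}[Sparse least squares]\label{lem:oracle}
Let $\|f\|_\infty\le1$. Fix $N$ bounded functions, a bounded function $h$, an integer $s\ge1$ and a number $\Delta\ge0$. Let $\hat g$ be a data-dependent combination of at most $s$ of the $N$ functions, with $\|\y-\hat g\|_m^2\le\|\y-h\|_m^2+\Delta$. If $f^\sharp$ is $\hat g$ clipped to $[-1,1]$, then
\[
\E R(f^\sharp)\lesssim\|f-h\|_{L^2(\mu)}^2+\Delta+s\log(Nm)/m.
\]
\end{lemma}

\begin{proof}
The function $\hat g-h$ lies in one of at most $N^s$ fixed spaces of dimension at most $s+1$. Let $Z$ be the largest empirical norm of the projection of the noise onto one of them. The chi-square tail bound gives $\E Z^2\lesssim s\log(2N)/m$. Expanding the hypothesis gives
\[
\|\hat g-f\|_m^2\le\|h-f\|_m^2+2Z\|\hat g-h\|_m+\Delta,
\]
and hence $\|f^\sharp-f\|_m^2\le\|\hat g-f\|_m^2\lesssim\|h-f\|_m^2+Z^2+\Delta$. Finally, apply Theorem \ref{A:gkkw} to the union of the clipped spaces, shifted by $f$, and integrate the tail. This gives $\E(\|f^\sharp-f\|_{L^2(\mu)}-2\|f^\sharp-f\|_m)_+^2\lesssim s\log(Nm)/m$.
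\end{proof}

\begin{theorem}[Distribution-free risk bound]\label{thm:upper}
For all $d\ge q$, $m\ge2$ and $1\le K\le d^q$, we have $\cM(m,d,K)\lesssim\ell^{2q}\,\psi(m,d,K)$.
\end{theorem}

\begin{proof}
If $\psi=1$, use the zero estimator. Otherwise let $\epsilon=\psi$, so that $D(\epsilon)=m\epsilon\ge1$.

Consider a block with $V\le V_1$. The sampling formula of Theorem \ref{A:approx} gives
\[
f_{\bL}(\x)=\sum_{i}\sum_{\zeta}F_i(\zeta)\,\phi_{i,\zeta}(\x),\qquad
\phi_{i,\zeta}(\x)=\prod_{a=1}^t\phi_{L_a}(x_{i_a}-\zeta_a),
\]
where $\zeta$ ranges over the grid $\mathcal G_{L_1}\times\dots\times\mathcal G_{L_t}$. This sum has $O(KV)$ nonzero terms.

Let $\Phi=\max_z\|F[z]\|_1$. Average the inequality $\|F[z]\|_1\le\Phi$ over independent entries $z^a_j\in\mathcal G_{L_a}$, first with uniform probabilities, and then with probabilities proportional to $|\phi_{L_a}(x_j-z_j^a)|$. We obtain
\[
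\sum_{i,\zeta}|F_i(\zeta)|\lesssim V\Phi,\qquad
\sum_{i,\zeta}|F_i(\zeta)|\,|\phi_{i,\zeta}(\x)|\lesssim\Phi\quad\text{for every }\x.
\]
Integrate the second bound against $\mu$. Since $|\phi_{i,\zeta}|\lesssim1$, the Cauchy--Schwarz inequality gives
\[
\sum_{i,\zeta}|F_i(\zeta)|\,\|\phi_{i,\zeta}\|_{L^2(\mu)}\lesssim\sqrt V\,\Phi .
\]
By keeping all terms or by using Maurey's lemma (Theorem \ref{A:maurey}), we can approximate $f_{\bL}$ within $\sqrt\epsilon$ in $L^2(\mu)$ by $O(1+V\min\{K,\Phi^2/\epsilon\})$ terms.

We claim that this number is $O(D(\epsilon))$. Up to constants, Lemma \ref{lem:sparse} applies to $F[z]$ with $\sigma^2=V^{-1/\beta}$. Suppose $\beta\le1$. Then $V\min\{a,bV^{-1/\beta}\}\le a^{1-\beta}b^\beta$ for all $a,b>0$. Take $b=pK/\epsilon$, and take $a=n^{q-1}/\epsilon$ or $a=K$. The results are the two expressions in \eqref{eq:D}. Now suppose $\beta>1$. The pair with $pn=\bar d$ gives
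\[
V\Phi^2/\epsilon\lesssim V_1^{1-1/\beta}pK/\epsilon=D_{p,n}(\epsilon).
\]
This proves the claim.

Summing over the blocks, we find a function $h$ with $O(\ell^qm\epsilon)$ terms and $\|f-h\|_{L^2(\mu)}\lesssim\ell^q\sqrt\epsilon$. Its terms come from the dictionary formed by the constant function and all $\phi_{i,\zeta}$ with $V\le V_1$. This dictionary does not depend on $f$ or $\mu$, and its size is $e^{O(\ell)}$. Apply Lemma \ref{lem:oracle} to the best least squares fit with $O(\ell^qm\epsilon)$ terms. The risk is $O(\ell^{2q}\epsilon+\ell^{q+1}\epsilon)$.
\end{proof}

\subsection{Risk Bound for Random Sine Features}

The estimator of Theorem \ref{thm:upper} uses localized features and an exhaustive search. For sine features we need the Wiener norm $\|g\|_A=\sum_{\bw}|\hat g(\bw)|$ of each block, and we control it through $\sum_i\|F_i\|_{L^2}$. Averaging a pointwise bound controls only $\sum_i\|F_i\|_{L^1}$, and passing from $L^1$ to $L^2$ would lose a power of $V$. We avoid this loss by placing some of the variables at points where the functions are large and averaging over the others. The splitting according to conditional sums is related to moment inequalities for nonnegative $U$-statistics \cite{glz,rw}.

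Let $k\ge0$, and let $Z^a_i$, for $a\in[k]$ and $i\in[d]$, be independent and uniform on $\T$. For $T\subseteq[k]$, $\zeta\in\T^T$ and $j\in[d]^k$, let $Z_j^\zeta\in\T^k$ have $a$-th coordinate $\zeta_a$ if $a\in T$, and $Z^a_{j_a}$ otherwise.

\begin{lemma}[Partial maximization]\label{lem:plant}
Let $G_j:\T^k\to[0,\infty)$ be continuous for $j\in[d]^k$. For $T\subseteq[k]$ and $u\in[d]^T$ put
\[
W_{T,u}=\max_{\zeta\in\T^T}\ \E\Big(\sum_{j:\,j_T=u}G_j(Z_j^\zeta)\Big)^{1/2}.
\]
Then
\[
\sum_j\Big(\int G_j\Big)^{1/2}\le(2d)^{k/2}\sum_{T\subseteq[k]}d^{-|T|}\sum_{u\in[d]^T}W_{T,u}.
\]
\end{lemma}

\begin{proof}
Write $G_j=b_j^2\rho_j$, where $b_j\ge0$ and $\rho_j$ is a continuous probability density. Define
\[
Q_{T,u}(\zeta)=\sum_{j:\,j_T=u}\E\rho_j(Z_j^\zeta).
\]
Then $\int Q_{T,u}=d^{k-|T|}$, and in particular $Q_\emptyset=d^k$. For each $j$ and $z\in\T^k$, select the first set $T$, in a fixed order, that maximizes $Q_{T,j_T}(z_T)$. Let $\rho_j^T(z)$ equal $\rho_j(z)$ if $T$ is selected and $0$ otherwise. Thus $\sum_T\int\rho_j^T=1$.

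Fix $T,u,\zeta$. Write $Q=Q_{T,u}(\zeta)$, let all sums run over $j$ with $j_T=u$, and put $Y=\sum_j\rho_j(Z_j^\zeta)$. By the Cauchy--Schwarz inequality, with $0/0=0$,
\begin{equation}\label{eq:cs}
\Big(\sum_jG_j(Z_j^\zeta)\Big)^{1/2}\ge\sum_jb_j\,\rho_j^T(Z_j^\zeta)\,Y^{-1/2}.
\end{equation}
Condition on $Z_j^\zeta=z$, and group the terms $j'$ of $Y$ by the set $T'\supseteq T$ on which $j'$ agrees with $j$. If $\rho_j^T(z)>0$, the choice of $T$ gives
\[
\E[Y\mid Z_j^\zeta=z]\le\sum_{T'\supseteq T}Q_{T',j_{T'}}(z_{T'})\le2^kQ
\qquad\text{and}\qquad Q\ge Q_\emptyset=d^k.
\]
Take expectations in \eqref{eq:cs}, apply the conditional Jensen inequality to $Y^{-1/2}$, and multiply by $Q$. This yields
\[
Q_{T,u}(\zeta)\,W_{T,u}\ge(d/2)^{k/2}\sum_jb_j\,\E\rho_j^T(Z_j^\zeta).
\]
Integration over $\zeta$ gives $d^{k-|T|}W_{T,u}\ge(d/2)^{k/2}\sum_jb_j\int\rho_j^T$. Now sum over $u$ and $T$.
\end{proof}

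\begin{proposition}[Littlewood inequalities for tensors of functions]\label{prop:L2}
Let $t\le q$, and let $F_i:\T^t\to\R$ be continuous for $i\in[d]^t$.
\begin{enumerate}
\item[(a)] If $\|F[z]\|_\vee\le\sigma_0$ for all $z$, then $\sum_i\|F_i\|_{L^2}\lesssim d^{(t-1)/2}\sigma_0$.
\item[(b)] Let $t\ge2$. If, for all $z$, the slices of $F[z]$ in directions $1$ and $2$ have $\vee$-norms at most $\sigma_1$ and $\sigma_2$ respectively, then $\sum_i\|F_i\|_{L^2}\lesssim d^{t/2}\sqrt{\sigma_1\sigma_2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Identify $[d]$ with $\Z/d\Z$. For $v\in[d]^T$, let $v+i$ be obtained by adding $i$ to every entry. For fixed $v$, the tuples $v+i$ with different $i$ differ in every coordinate. The variables $(z^a_{v_a+i})_{a\in T}$ can therefore be prescribed separately for each $i$.

(a) Let $k=t-1$, label the last $k$ directions by $[k]$, and write indices as $(i,j)\in[d]\times[d]^k$. For each $i$, apply Lemma \ref{lem:plant} to $G^i_j=\int F_{i,j}(x,\cdot)^2dx$, and denote the resulting quantities by $W^i_{T,u}$. In Littlewood's inequality for $F[z]$, the variable of the first direction can be chosen separately for each $i$. Since a maximum dominates an average,
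\[
\sum_i\Big(\sum_jG^i_j(z^1_{j_1},\dots,z^k_{j_k})\Big)^{1/2}\lesssim\sigma_0\qquad\text{for all }z\in\T^{k\times d}.
\]
Fix $T$ and $v$. In the $i$-th summand keep only the terms with $j_T=v+i$, and set the corresponding variables equal to a maximizer for $W^i_{T,v+i}$. Average over the directions outside $T$. We get $\sum_iW^i_{T,v+i}\lesssim\sigma_0$. Averaging over $v$ gives $d^{-|T|}\sum_{i,u}W^i_{T,u}\lesssim\sigma_0$, and Lemma \ref{lem:plant} finishes the proof.

(b) Let $k=t-2$, and write indices as $(i,i',j)$. Apply Lemma \ref{lem:plant} to $G_j^{i,i'}=\iint F_{i,i',j}(x,y,\cdot)^2dx\,dy$. Fix $T$, let $\zeta=\zeta(i,i',u)$ be a maximizer for $W^{i,i'}_{T,u}$, and define the random function
\[
w_{i,i',u}(x,y)=\Big(\sum_{j:\,j_T=u}F_{i,i',j}(x,y,Z_j^\zeta)^2\Big)^{1/2}.
\]
Then $W^{i,i'}_{T,u}=\E\|w_{i,i',u}\|_{L^2}$. Any continuous $w\ge0$ satisfies $w(x,y)^2\le\max_{y'}w(x,y')\max_{x'}w(x',y)$. Hence
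\[
\|w\|_{L^2}\le\sqrt{I_1(w)I_2(w)},\qquad I_1(w)=\int\max_yw\,dx,\quad I_2(w)=\int\max_xw\,dy.
\]
Fix $i$, $x$ and $v$. Apply Littlewood's inequality to the slice with first index $i$, prescribing the variables separately for each $i'$ as above. This gives $\sum_{i'}\max_yw_{i,i',v+i'}(x,y)\lesssim\sigma_1$. Integrate over $x$, sum over $i$ and average over $v$. The same argument applies with the two directions exchanged. Thus, for every outcome of the $Z^a_i$,
\[
d^{-|T|}\sum_{i,i',u}I_1(w_{i,i',u})\lesssim d\sigma_1,\qquad
d^{-|T|}\sum_{i,i',u}I_2(w_{i,i',u})\lesssim d\sigma_2 .
\]
By the Cauchy--Schwarz inequality, $d^{-|T|}\sum_{i,i',u}W^{i,i'}_{T,u}\lesssim d\sqrt{\sigma_1\sigma_2}$. Lemma \ref{lem:plant} supplies the remaining factor $d^{(t-2)/2}$.
\end{proof}

\begin{theorem}[Risk bound for the hard-ridge expansion]\label{thm:harfe}
Suppose $\epsilon=\psi(m,d,d^q)<1$, and let $C_0=C_0(q,r)$ be sufficiently large. Algorithm \ref{alg} uses a number of arithmetic operations that is polynomial in $d$ and $m$, and it retains at most $s^\sharp=\lceil C\ell^{q-1}m\epsilon\rceil$ features. For every $\mu$ and every $f\in\cF(d,d^q)$,
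\[
\E R(f^\sharp)\lesssim\ell^{2q}\,\psi(m,d,d^q).
\]
The same bound holds for the clipped expansion of any $s^\sharp$-sparse vector $\bc$ with $J(\bc)\le J(\bc^s)$. In particular, it holds for an exact $s^\sharp$-sparse minimizer of \eqref{eq:srr}.
\end{theorem}

\begin{proof}
We have $D(\epsilon)=m\epsilon$ and $\log N\lesssim\ell$. If $S^0\ne\emptyset$, then $D(\epsilon)=d^q\epsilon^{-\beta}$, so $|S^0|\lesssim\ell^{q-1}m\epsilon$. This gives the claims about cost and sparsity.

\emph{Step 1: Wiener norms.} By Parseval's identity, $\|F_i\|_A\lesssim\sqrt V\|F_i\|_{L^2}$. Apply Proposition \ref{prop:L2}, using in (b) the two directions with the largest $L_a$. Their geometric mean is at least $V^{1/q}$. For $t=1$, replace (b) by the bound $\sum_i\|F_i\|_{L^2}\lesssim dL_1^{-r}$, which suffices because $q\ge2$. We obtain
\begin{equation}\label{eq:wiener}
\|f_{\bL}\|_A^2\lesssim d^qV\min\{d^{-1},\,V^{-1/\beta}\}.
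\end{equation}

Let $h$ be the sum of $f(\mathbf0)$ and the blocks with $V\le V_1=(d^2/\epsilon)^\beta$. Write $h=h_0+h_1$, where $h_0$ is the sum of the blocks with $V\le\epsilon^{-\beta}$ if $S^0\neq\emptyset$, and $h_0=0$ otherwise. For a block of $h_1$, the right side of \eqref{eq:wiener} is at most
\[
d^\chi\ \ \text{if }\beta\le1,\ \epsilon\ge1/d;\qquad
d^q\epsilon^{1-\beta}\ \ \text{if }\beta\le1,\ \epsilon<1/d;\qquad
d^qV_1^{1-1/\beta}\ \ \text{if }\beta>1.
\]
In each case this equals $\epsilon D(\epsilon)=m\epsilon^2$, which is at least $1$. For a block of $h_0$, it is at most $d^\chi=D(1)\le m\epsilon$. Together with Lemma \ref{lem:blocks},
\[
\|f-h\|_\infty\lesssim\ell^q\sqrt\epsilon,\qquad\|h_0\|_A\lesssim\ell^q\sqrt{m\epsilon},\qquad\|h_1\|_A\lesssim\ell^q\sqrt m\,\epsilon .
\]

\emph{Step 2: Random features.} Each of $h_0,h_1$ is a combination of sines with parameters in $\Gamma(V_1)$, with coefficient $\ell^1$ norm at most twice its Wiener norm. The frequencies in $\Gamma(V_1)$ have entries bounded by $\gamma$. So one draw lies within $\ell^1$ distance $(q+1)m^{-1/2}$ of a given element of $\Gamma(V_1)$ with probability at least $c\,d^{-q}\gamma^{-q}m^{-(q+1)/2}$. For large $C_0$, every element has such a neighbor with probability at least $1-1/m$. The complementary event adds at most $4/m\le4\epsilon$ to the risk, so we condition on a successful draw.

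Replace each sine in $h_0$ and $h_1$ by the feature with the nearest parameters. This produces vectors $\mathbf a_0,\mathbf a_1\in\R^N$ with $\operatorname{supp}(\mathbf a_0)\subseteq S^0$. The vector $\bc^\star=\mathbf a_0+\mathbf a_1$ and its expansion $h^\star$ satisfy
\begin{equation}\label{eq:comp}
\|f-h^\star\|_\infty\lesssim\ell^q\sqrt\epsilon,\qquad
\lambda\|\bc^\star\|_2^2\lesssim\ell^{2q}\epsilon,\qquad
\|\mathbf a_1\|_1^2/s\lesssim\ell^{2q}\epsilon .
\end{equation}

\emph{Step 3: The greedy steps.} We follow the argument of \cite{bcdd}. Put
\[
\B=\begin{bmatrix}\A\\ \sqrt{m\lambda}\,\mathbf I_N\end{bmatrix},\qquad
\tilde\y=\begin{bmatrix}\y\\ \mathbf0\end{bmatrix},\qquad
\mathbf r^k=\tilde\y-\B\bc^k,\qquad \theta_k=J(\bc^k)-J(\bc^\star).
\]
The columns of $\B$ have squared norm at most $2m$. The vector $\B^T\mathbf r^k$ vanishes on $S^k$ and agrees with $\A^T(\y-\A\bc^k)$ elsewhere. Therefore
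\[
J(\bc^k)=\langle\mathbf r^k,\tilde\y-\B\bc^\star\rangle+\langle\mathbf r^k,\B\mathbf a_1\rangle
\le\tfrac12J(\bc^k)+\tfrac12J(\bc^\star)+\|\mathbf a_1\|_1\|\B^T\mathbf r^k\|_\infty .
\]
The next step lowers $J$ by at least $\|\B^T\mathbf r^k\|_\infty^2/(2m)$. As long as $\theta_{k+1}>0$, it follows that $\theta_{k+1}\le\theta_k-\theta_k^2/(8m\|\mathbf a_1\|_1^2)$, and hence $1/\theta_{k+1}\ge1/\theta_k+1/(8m\|\mathbf a_1\|_1^2)$. Thus $\theta_s\le8m\|\mathbf a_1\|_1^2/s$.

Any $s^\sharp$-sparse $\bc$ with $J(\bc)\le J(\bc^s)$ therefore satisfies the hypothesis of Lemma \ref{lem:oracle}, with $h^\star$ in place of $h$ and $\Delta=\lambda\|\bc^\star\|_2^2+8\|\mathbf a_1\|_1^2/s$. The bounds \eqref{eq:comp} complete the proof.
\end{proof}

For $r>q/2$, summing \eqref{eq:wiener} over all blocks shows that every $f\in\cF(d,d^q)$ has an expansion in sines with $q$-sparse frequencies and coefficient $\ell^1$ norm $O(d^{\chi/2}\log^{q-1}d)$. The compressibility used by the sparse method thus follows from boundedness and smoothness alone.

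\subsection{Lower Bounds}

The hard input distributions are mixtures of small random boxes. The hard targets store one sign in each box through a sum of rank-one tensors, as in higher-order associative memories \cite{bv}. The main task is to keep the target and its derivatives bounded on the entire cube.

\begin{lemma}[Sums of products]\label{lem:conc}
Let $1\le t\le q$, $L\ge1$, $u\ge1$, $e\le H\le e\sqrt L$ and $w\in[-1,1]^M$. Let $X_j^a$, for $a\in[t]$ and $j\in[M]$, be independent. Suppose each is a sum of $n$ independent symmetric variables with values in $\{0,\pm1\}$ and variance $1/L$. Then, with probability at least $1-(q+1)e^{-u}$,
\[
\Big|\sum_{j=1}^Mw_j\prod_{a=1}^tX_j^a\Big|\lesssim\sqrt{Hu}\,(n/L)^{t/2}\|w\|_2+\frac{u\,n^{t-1}}{\log H}.
\]
\end{lemma}

\begin{proof}
Let $w^0=w$ and $w_j^a=w_j^{a-1}X_j^a$, so that $|w^a_j|\le n^a$. Given $w^{a-1}$, the norm $\|w^a\|_2$ is a convex function of $nM$ independent variables in $[-1,1]$. Its Lipschitz constant is at most $n^{a-1/2}$, and its mean is at most $\sqrt{n/L}\,\|w^{a-1}\|_2$. Apply Theorem \ref{A:convex} for $a=1,\dots,t-1$. With probability at least $1-(t-1)e^{-u}$,
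\[
\|w^{t-1}\|_2\le(n/L)^{(t-1)/2}\|w\|_2+C\sqrt u\,n^{t-3/2}.
\]
Given $w^{t-1}$, the sum $S=\sum_jw^{t-1}_jX_j^t$ has variance $v=(n/L)\|w^{t-1}\|_2^2$. It consists of independent centered terms bounded by $b=n^{t-1}$. Since $e^x\le1+x+x^2e^{|x|}/2$, we have $\log\E e^{\tau S}\le H\tau^2v/2$ for $|\tau|\le(\log H)/b$. Chernoff's bound gives $|S|\le\sqrt{2Hvu}+2bu/\log H$ with probability at least $1-2e^{-u}$. Substitute the bound on $\|w^{t-1}\|_2$, and use $\sqrt{H/L}\le e/\sqrt H\lesssim1/\log H$.
\end{proof}

\begin{theorem}[Minimax lower bound]\label{thm:lower}
The following statements hold even if the estimator knows $\mu$.
\begin{enumerate}
\item[(a)] For all $d\ge q$, $m\ge2$ and $1\le K\le d^q$, we have $\cM(m,d,K)\gtrsim\ell^{-2}\,\psi(m,d,K)$.
\item[(b)] For every $\delta>0$ there is $c_\delta>0$ such that $\cM(m,d,d^q)\ge c_\delta$ for all sufficiently large $d$ and all $m\le d^{\chi-\delta}$. If $r>q/2$, this remains true when $\mu$ is restricted to distributions whose $2q$-variate marginals all have densities in $[1-\delta,1+\delta]$.
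\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: Construction.} Fix $\alpha>0$ and integers $p,n,L,M\ge1$ with $qpn\le d$ and $pn^q\le K$. Label $qpn$ of the coordinates as $x^{g,a}_i$, with $g\in[p]$, $a\in[q]$ and $i\in[n]$. Fix a smooth function $\theta$ with compact support in $(0,1)$ such that $|\theta|\le1$, $\theta(1-x)=-\theta(x)$ and $\bar\theta=2\int_{1/2}^1\theta>0$. Let $\Theta^{g,a}(\x)$ be the $n\times L$ matrix with entries $\theta(Lx_i^{g,a}-k+1)$, for $i\in[n]$ and $k\in[L]$.

Let $\cZ$ be the set of the $(2L)^n$ matrices of size $n\times L$ that have exactly one nonzero entry, equal to $\pm1$, in each row. Its convex hull consists of the matrices whose rows have $\ell^1$ norm at most one, and so it contains $\Theta^{g,a}(\x)$. Each $z\in\cZ$ labels a box of side $1/(2L)$ in $[0,1]^n$. In row $i$, the position of the entry selects an interval of length $1/L$, and its sign selects the right ($+$) or left ($-$) half. The average of $\Theta^{g,a}$ over this box is $\bar\theta z$.

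Draw independent uniform matrices $\xi_j^{g,a}\in\cZ$ and independent uniform signs $\eta_j$, for $j\in[M]$. Let $\mathcal B_j$ be the product over $(g,a)$ of the boxes labeled by $\xi_j^{g,a}$, with the unused coordinates free. Let $\mu$ be the average of the uniform measures on $\mathcal B_1,\dots,\mathcal B_M$. Define
\[
u_j(\x)=\frac1{pn^q}\sum_{g=1}^p\prod_{a=1}^q\langle\xi_j^{g,a},\Theta^{g,a}(\x)\rangle,\qquad
f=\alpha\sum_{j=1}^M\eta_ju_j .
\]
The function $f$ is order-$q$ additive with at most $pn^q$ terms. We have $|u_j|\le1$, and the average of $u_j$ over $\mathcal B_j$ is $\bar\theta^q$. For fixed $\x$, independence gives $\E u_j(\x)^2\le1/(p(nL)^q)$. The boxes other than $\mathcal B_j$ are independent of $u_j$, so
\begin{equation}\label{eq:uj}
\E\|u_j\|_{L^2(\mu)}^2\le\frac1M+\frac1{p(nL)^q}.
\end{equation}

\emph{Step 2: The norm of $f$.} Define the multilinear forms $U_g(z^1,\dots,z^q)=\sum_j\eta_j\prod_a\langle\xi_j^{g,a},z^a\rangle$. Let $B_0$ be the maximum of $|U_g|$ over all $g$ and all arguments in $\cZ$. Let $B_1$ be the maximum when one argument is instead a matrix with a single nonzero entry, equal to $1$.

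Put $\ell_0=\log(2pnL)$ and fix $e\le H\le e\sqrt L$. Both maxima range over $e^{O(n\ell_0)}$ choices, so we apply Lemma \ref{lem:conc} with $u=Cn\ell_0$ and take a union bound. For $B_0$ we use $t=q$ and $w_j=\eta_j$. For $B_1$ we use $t=q-1$, the value $e$ in place of $H$, and $w_j=\eta_j\xi_j^{g,a}(i,k)$. In that case $\|w\|_2^2$ is binomial with mean $M/L$. By Chernoff's bound it is $O(M/L+\ell_0)$ for all $g,a,i,k$ with probability at least $31/32$. Using $n^{q/2}\le n^{q-1}$, we get with probability at least $15/16$
\[
B_0\lesssim\sqrt{H\ell_0Mn}\,(n/L)^{q/2}+\frac{\ell_0n^q}{\log H},\qquad
B_1\lesssim\sqrt{\ell_0M}\,(n/L)^{q/2}+\ell_0n^{q-1}.
\]

By multilinearity, $\|f\|_\infty\le\alpha n^{-q}B_0$. The part of $f$ that involves $x_i^{g,a}$ is obtained by keeping cluster $g$ and only row $i$ of $\Theta^{g,a}$. At each point, this row and its derivatives have at most one nonzero entry. Hence every partial derivative of this part of order $k\le\lceil r\rceil$, including $k=0$, is $O(\alpha p^{-1}n^{-q}L^kB_1)$. For the increments, use $L^{\underline r}\min(1,L|h|)\le L^r|h|^{r-\underline r}$. It follows that $\|f\|_{C^r}\lesssim\alpha n^{-q}(B_0+L^rB_1/p)$. So, with probability at least $15/16$,
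\begin{equation}\label{eq:norm}
\|f\|_{C^r}\lesssim\alpha\left[\Big(\frac{H\ell_0M\max\{n,L^{2r}/p^2\}}{(nL)^q}\Big)^{1/2}+\frac{\ell_0}{\log H}+\frac{\ell_0L^r}{pn}\right].
\end{equation}

\emph{Step 3: Testing.} We use Assouad's method. Suppose that
\begin{equation}\label{eq:test}
8m\alpha^2\le\min\{M,\ p(nL)^q\}.
\end{equation}
Fix $j$, and reveal to the estimator all the matrices $\xi$ and all signs except $\eta_j$. The two possible laws of the data have Kullback--Leibler divergence $2m\alpha^2\|u_j\|_{L^2(\mu)}^2$. By Pinsker's inequality, \eqref{eq:uj} and \eqref{eq:test}, their expected total variation distance is at most $1/2$. The two possible averages of $f$ over $\mathcal B_j$ differ by $2\alpha\bar\theta^q$. So the average of $f^\sharp-f$ over $\mathcal B_j$ has absolute value at least $\alpha\bar\theta^q$ with probability at least $1/4$.

By Jensen's inequality, $R(f^\sharp)$ is at least the mean over $j$ of the squares of these averages. For any event $E$ of probability at least $7/8$, we conclude that
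\begin{equation}\label{eq:bayes}
\E[R(f^\sharp)\mathbf 1_E]\ge\alpha^2\bar\theta^{2q}/8 .
\end{equation}
This is a lower bound for the minimax risk whenever $E$ is determined by $(\xi,\eta)$ and $\|f\|_{C^r}\le1$ on $E$.

\emph{Step 4: Proof of (a).} Let $\epsilon=\psi$, and take an admissible pair with $m\epsilon\le D_{p,n}(\epsilon)$. Set $M=\lceil D_{p,n}(\epsilon)\rceil$, $H=e$, and
\[
L=\big\lceil\max\{p^2n,\,p/\epsilon\}^{1/(2r)}\big\rceil\ \text{ if }\beta\le1,\qquad
L=\big\lceil(p^2n^2/\epsilon)^{1/(2r)}\big\rceil\ \text{ if }\beta>1.
\]
Substitution in \eqref{eq:D} shows that, in both cases,
\[
L^{2r}\gtrsim p^2n,\qquad p\lesssim\epsilon L^{2r}\lesssim p^2n^2,\qquad\epsilon M\asymp p^2n^qL^{q-2r}.
\]
Now replace $p$ and $n$ by $\lceil p/(2q)\rceil$ and $\lceil n/(2q)\rceil$. These relations are preserved, and the constraints of Step 1 hold. We have $M\lesssim p(nL)^q$ and $\ell_0\lesssim\ell$, and the bracket in \eqref{eq:norm} is $O(\ell/\sqrt\epsilon)$. Take $\alpha=c\sqrt\epsilon/\ell$ with $c$ small. Then \eqref{eq:test} holds, and $\|f\|_{C^r}\le1$ with probability at least $15/16$. Now \eqref{eq:bayes} gives (a).

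\emph{Step 5: Proof of (b).} It suffices to treat small $\delta$. Take $p=1$, $n=\lfloor d/q\rfloor$ and $M=\lceil d^{\chi-\delta}\rceil$. Let $L=\lceil d^{1/(2r)}\rceil$ if $\beta\le1$, and $L=\lceil(d/\log d)^{1/r}\rceil$ if $\beta>1$. Let $H=e\min\{\sqrt L,d^{\delta/2}\}$. Then $\ell_0\lesssim\log d$ and
\[
\frac{(nL)^q}{\max\{n,L^{2r}\}}\gtrsim\frac{d^\chi}{\log^Cd}.
\]
So the first term of the bracket in \eqref{eq:norm} tends to zero, and the other two are bounded in terms of $\delta$. For large $d$, a small constant $\alpha$ depending on $\delta$ gives both \eqref{eq:test} and $\|f\|_{C^r}\le1$. This proves the first claim.

Let $r>q/2$. For $k\le2q$ of the labeled coordinates, the marginal density of $\mu$ is constant on each of $(2L)^k$ cells. Its value on a cell is a binomial count divided by its mean $M(2L)^{-k}\gtrsim d^{\,q-1-\beta-\delta}$. The exponent is positive for small $\delta$, since $\beta<1$. There are polynomially many cells and sets of coordinates, and the unused coordinates are independent and uniform. By Chernoff's bound, all $2q$-variate marginal densities lie in $[1-\delta,1+\delta]$ with probability tending to one. Include this event in $E$.
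\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} together prove \eqref{eq:main}. We close with the comparison to ridge regression, which uses a standard dimension argument (see, for example, \cite{kms}).

\begin{proposition}[Ridge regression without selection]\label{prop:ridge}
Suppose $f^\sharp$ lies in a space of dimension at most $m$ that may depend on the inputs and on auxiliary randomness, but not on the labels. If $\mu$ is uniform, then some $f\in\cF(d,1)$ has $\E R(f^\sharp)\ge12^{-q}\big(1-m/\binom dq\big)$.
\end{proposition}

\begin{proof}
The $\binom dq$ functions $\prod_{i\in\mathcal S}(x_i-\frac12)$ with $|\mathcal S|=q$ belong to $\cF(d,1)$. They are orthogonal and have squared norm $12^{-q}$. The squared norms of their projections onto a space of dimension $m$ sum to at most $12^{-q}m$. Average over $\mathcal S$.
\end{proof}

By the representer theorem, the proposition covers kernel ridge regression and random feature ridge regression with any number of features. The kernel or the features must be chosen without the labels, but the ridge parameter may be tuned on them.

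The number of features retained in Theorem \ref{thm:harfe} is also of the right order, up to logarithms. Suppose that $s$ terms from a fixed dictionary of $N$ bounded functions approximate every $f\in\cF(d,K)$, in every $L^2(\mu)$, with squared error $c\psi/\ell^2$ for a small $c$. Then Lemma \ref{lem:oracle} and Theorem \ref{thm:lower} force $s\log(Nm)\gtrsim m\psi/\ell^2$.

In the sparse case $K\le d$, formula \eqref{eq:D} shows that $\psi<1$ exactly when $m>K^{\max\{\chi/q,\,q/r\}}$. This threshold is sublinear in $K$ when $r>q$. For $m\ge K^{2+q/r}$, the rate is
\[
\psi=K\,m^{-\frac{2r}{2r+q}}\quad\text{if }r\ge q/2,\qquad\qquad
\psi=K^{\frac{2q}{2r+q}}\,m^{-\frac{2r}{2r+q}}\quad\text{if }r<q/2 .
\]
So the familiar linear dependence on the number of terms survives arbitrary dependence among the inputs, up to logarithms, exactly when $r\ge q/2$.

\section{Summary}

We determined the distribution-free minimax risk for H\"older-smooth order-$q$ additive functions with $q\ge2$, up to powers of $\log(dm)$, for every dimension, sample size and number of terms. The rate changes form at $r=q/2$. Above this value, the critical sample size is polynomially smaller than the number of possible interactions. Below it, the critical sample size is polynomially larger. When the number of terms is unrestricted, sparse ridge regression on $q$-sparse random sine features attains the rate, up to logarithms, in polynomial time.

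Some questions remain open. Our bounds differ by logarithmic factors, and the estimators use the value of $r$. For restricted $K$, our estimator is an exhaustive search. Finally, Theorem \ref{thm:harfe} covers the greedy solver and any sparse refinement that does not increase its objective. It does not analyze the fixed-size hard thresholding iteration of \cite{harfe} started from zero.

\begin{thebibliography}{99}

\bibitem{bv} P.~Baldi and S.~S. Venkatesh. Number of stable points for spin-glasses and neural networks of higher orders. \emph{Physical Review Letters}, 58:913--916, 1987.

\bibitem{bcdd} A.~R. Barron, A.~Cohen, W.~Dahmen, and R.~A. DeVore. Approximation and learning by greedy algorithms. \emph{Annals of Statistics}, 36:64--94, 2008.

\bibitem{bfm} S.~Bhattacharya, J.~Fan, and D.~Mukherjee. Deep neural networks for nonparametric interaction models with diverging dimension. arXiv:2302.05851, 2023.

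\bibitem{bh} H.~F. Bohnenblust and E.~Hille. On the absolute convergence of Dirichlet series. \emph{Annals of Mathematics}, 32:600--622, 1931.

\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{dgmmm} A.~Defant, D.~Galicer, M.~Mansilla, M.~Masty{\l}o, and S.~Muro. Support-sensitive Bohnenblust--Hille inequalities and local invariants on Hamming schemes. arXiv:2607.05594, 2026.

\bibitem{dl} R.~A. DeVore and G.~G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.

\bibitem{ei} A.~Eskenazis and P.~Ivanisvili. Learning low-degree functions from a logarithmic number of random queries. arXiv:2109.10162, 2021.

\bibitem{fgl} B.~Ferrere, F.~Gamboa, and J.-M. Loubes. Minimax additive regression under unknown dependent designs. arXiv:2609.39212, 2026.

\bibitem{glz} E.~Gin\'e, R.~Lata{\l}a, and J.~Zinn. Exponential and moment inequalities for $U$-statistics. In \emph{High Dimensional Probability II}, pages 13--38. Birkh\"auser, 2000.

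\bibitem{gkkw} L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak, and H.~Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.

\bibitem{srfe} A.~Hashemi, H.~Schaeffer, R.~Shi, U.~Topcu, G.~Tran, and R.~Ward. Generalization bounds for sparse random feature expansions. arXiv:2103.03191, 2021.

\bibitem{hestenes} M.~R. Hestenes. Extension of the range of a differentiable function. \emph{Duke Mathematical Journal}, 8:183--192, 1941.

\bibitem{irrry} S.~Iyer, A.~Rao, V.~Reis, T.~Rothvoss, and A.~Yehudayoff. Tight bounds on the Fourier growth of bounded functions on the hypercube. arXiv:2107.06309, 2021.

\bibitem{kms} P.~Kamath, O.~Montasser, and N.~Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. In \emph{Conference on Learning Theory}, 2020.

\bibitem{ky} V.~Koltchinskii and M.~Yuan. Sparsity in multiple kernel learning. \emph{Annals of Statistics}, 38:3660--3695, 2010.

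\bibitem{littlewood} J.~E. Littlewood. On bounded bilinear forms in an infinite number of variables. \emph{Quarterly Journal of Mathematics}, 1:164--174, 1930.

\bibitem{pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. In \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}. \'Ecole Polytechnique, 1981.

\bibitem{rr} A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. In \emph{Advances in Neural Information Processing Systems}, 2007.

\bibitem{rwy} G.~Raskutti, M.~J. Wainwright, and B.~Yu. Minimax-optimal rates for sparse additive models over kernel classes via convex programming. \emph{Journal of Machine Learning Research}, 13:389--427, 2012.

\bibitem{rw} M.~Rzeszut and M.~Wojciechowski. Hoeffding decomposition in $H^1$ spaces. \emph{Mathematische Zeitschrift}, 2021.

\bibitem{harfe} E.~Saha, H.~Schaeffer, and G.~Tran. HARFE: Hard-ridge random feature expansion. arXiv:2202.02877, 2022.

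\bibitem{stone} C.~J. Stone. The use of polynomial splines and their tensor products in multivariate function estimation. \emph{Annals of Statistics}, 22:118--171, 1994.

\bibitem{tz} Z.~Tan and C.-H. Zhang. Doubly penalized estimation in additive regression with high-dimensional data. \emph{Annals of Statistics}, 47:2567--2600, 2019.

\bibitem{shrimp} Y.~Xie, B.~Shi, H.~Schaeffer, and R.~Ward. SHRIMP: Sparser random feature models via iterative magnitude pruning. arXiv:2112.04002, 2021.

\end{thebibliography}

\appendix
\section{Key Results}\label{app}

\begin{theorem}[\textbf{Littlewood and Bohnenblust--Hille inequalities} \cite{littlewood,bh}]\label{A:BH}
For each $t$ there is a constant $C_t$ such that every real tensor $c$ on $[d]^t$ satisfies
\[
\sum_{i_1}\Big(\sum_{i_2,\dots,i_t}c_i^2\Big)^{1/2}\le C_t\|c\|_\vee,\qquad
\|c\|_{2t/(t+1)}\le C_t\|c\|_\vee .
\]
\end{theorem}

\begin{theorem}[\textbf{Extension and trigonometric approximation} \cite{hestenes,dl}]\label{A:approx}
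There is a linear extension operator $\mathcal E_0:C[0,1]\to C(\T)$ that is bounded both in the supremum norm and in the $C^r$ norm. Let $\mathcal K_L$ be the Fej\'er kernel of degree $L-1$, and let $P_L$ be convolution with $\mathcal V_L=2\mathcal K_{2L}-\mathcal K_L$. Then $P_L$ has norm at most $3$ on $C(\T)$, fixes trigonometric polynomials of degree at most $L$, and maps into those of degree less than $2L$. Moreover, $\|g-P_Lg\|_\infty\lesssim L^{-r}\|g\|_{C^r}$.

Let $\mathcal G_L$ be the uniform grid of $8L$ points in $\T$, and put $\phi_L=\mathcal V_{2L}/(8L)$. Since this grid integrates polynomials of degree less than $8L$ exactly, every trigonometric polynomial $g$ of degree at most $2L$ satisfies
\[
g(x)=\sum_{\zeta\in\mathcal G_L}g(\zeta)\phi_L(x-\zeta),\qquad\text{and}\qquad
1\le\sum_{\zeta\in\mathcal G_L}|\phi_L(x-\zeta)|\le3 .
\]
\end{theorem}

\begin{theorem}[\textbf{Maurey's lemma} \cite{pisier}]\label{A:maurey}
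Let $g=\sum_ja_j\phi_j$ be a finite sum in a Hilbert space. For every integer $s\ge1$, some combination of at most $s$ of the $\phi_j$ lies within $s^{-1/2}\sum_j|a_j|\,\|\phi_j\|$ of $g$.
\end{theorem}

\begin{theorem}[\textbf{Empirical norms}, Theorems 9.4, 9.5 and 11.2 of \cite{gkkw}]\label{A:gkkw}
Let $\mathcal H$ be a class of functions bounded by $B$, whose $L^2$ covering numbers at radius $\delta$ are at most $\mathcal N(\delta)$ for every empirical measure. Then
\[
\mathbb P\big(\exists g\in\mathcal H:\ \|g\|_{L^2(\mu)}-2\|g\|_m>\delta\big)\le3\,\mathcal N(\sqrt2\,\delta/24)\,e^{-m\delta^2/(288B^2)}.
\]
For an $s$-dimensional space of functions clipped to $[-1,1]$ and $\delta\le1$, one may take $\mathcal N(\delta)=(C/\delta)^{Cs}$ with an absolute constant $C$.
\end{theorem}

\begin{theorem}[\textbf{Convex concentration}, Theorem 6.10 of \cite{blm}]\label{A:convex}
Let $X$ have independent coordinates in $[-1,1]$, and let $G$ be convex and $\Lambda$-Lipschitz for the Euclidean norm. Then $\mathbb P\big(G(X)>\E G(X)+\Lambda\sqrt{8u}\big)\le e^{-u}$ for every $u>0$.
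\end{theorem}

\end{document}
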